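# Extreme Eigenvalues of the Entrywise Huber Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ observations of a heavy-tailed random vector in $\mathbb R^p$, a standard robust estimator of its covariance matrix applies Huber's estimator with threshold $t$ to each entry. We study its extreme eigenvalues when $p$ is proportional to $n$ and the coordinates are i.i.d., or i.i.d. plus one factor. For symmetric distributions, a finite variance suffices for the Bai–Yin limits and for the Gaussian phase transition of principal component analysis. The usual order $t\asymp\sqrt{n/\log p}$ is the largest for which this holds. For a tail index $\alpha\in(2,4)$, symmetry is also necessary. Any asymmetry forces an operator norm of order at least $n^{2/\alpha-1/2}$ for every diverging threshold, and the usual threshold then produces a spurious common factor and a large negative eigenvalue. For symmetric data and $t\sim c\sqrt n$, we compute the limits of both extreme eigenvalues outside a discrete set of tail indices. They depend on $c$ through $c^2\lfloor 2/(\alpha-2)\rfloor$.

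**Contents.** 1 Introduction · 2 Robust estimator · 3 Main results · 4 Proofs of main results · 5 Choice of $t$ · 6 Discussion · A Appendix

## 1 Introduction

Covariance estimates are often used through their eigenvalues and eigenvectors, as in principal component analysis (PCA) and factor analysis. Suppose the data matrix has i.i.d. standardized entries and $p/n\to\gamma$. With a finite fourth moment, the extreme eigenvalues of the sample covariance matrix converge to the edges of the Marchenko–Pastur law. This is the Bai–Yin theorem [1]. The smallest eigenvalue needs only two moments [2]. The largest grows like $n^{4/\alpha-1}$ when the tail index $\alpha$ lies in $(2,4)$ [3].

A popular remedy is to estimate each entry by Huber's method. Fan, Li and Wang [4], Avella-Medina et al. [5] and Ke et al. [6] proved maximum-norm bounds for such estimators, and Fan, Wang and Zhong [7] applied them to factor models. Zhu [8] proved maximum-norm bounds under $2+\delta$ moments. The simulations in [8] also report the operator-norm loss, for $n=100$ and $100\le p\le200$. With heavy tails it is far smaller than that of the sample covariance matrix, although no spectral regularization is used. Entrywise bounds cannot explain such behavior, since for $p\asymp n$ they give an operator-norm bound of order $\sqrt n$ at best. Sharp operator-norm guarantees are known for other estimators, under fourth-moment assumptions on all linear marginals [9, 10].

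We ask whether Huberizing each entry restores the Bai–Yin theorem when the fourth moment is infinite. For polynomial tails, the answer is that a suitable diverging threshold does so if and only if the distribution is symmetric. We also determine which thresholds work and what happens to the spectrum otherwise. To our knowledge, these are the first results on the extreme eigenvalues of this estimator in the proportional regime.

The closest work concerns other matrices. Couillet, Pascal and Silverstein [11] treated Maronna's estimator, which reweights whole observations. Rebrova and Vershynin [12] showed that a finite-variance i.i.d. matrix has norm $O(\sqrt n)$ after a small submatrix is set to zero. For sample correlation matrices, Lin et al. [13] and Li et al. [14] recently showed that clusters of large entries create outlying eigenvalues, with a staircase of phase transitions in [14]. The cluster counting in our Theorem 4 is of the same kind, and outliers caused by rows of large norm are familiar from random graphs [15].

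Unlike a correlation matrix, the Huber matrix is not a Gram matrix, and it can be indefinite. Our main tool is a comparison with products of i.i.d. matrices that loses no logarithmic factor. It combines standard decoupling and symmetrization [16] with a theorem of Seginer [17].

Section 2 defines the estimator and Section 3 states the results. Section 4 proves them, with the proofs of lemmas given in the appendix. Section 5 draws consequences for the choice of threshold, and Section 6 discusses remedies and limitations.

## 2 Robust estimator

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the vector of ones. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_p$. Limits of random variables are in probability, and "w.h.p." means with probability tending to one. We write $A_n\asymp_P a_n$ if $A_n/a_n$ and $a_n/A_n$ are both $O_P(1)$.

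Throughout, $p/n\to\gamma\in(0,\infty)$. Let $F_\gamma$ be the Marchenko–Pastur law, and put
$$\lambda_+=(1+\sqrt\gamma)^2,\qquad \lambda_-=\max(1-\sqrt\gamma,0)^2 .$$

Let $\rho_t(x)=\max\{-t,\min(x,t)\}$. The Huber mean of $y_1,\dots,y_n$ with threshold $t$ is a root $a$ of $\sum_k\rho_t(y_k-a)=0$. Given data $(X_{ki})_{k\le n,\,i\le p}$, let $\hat\mu_i$ be the Huber mean of $(X_{ki})_k$ and $\hat\mu_{ij}$ that of $(X_{ki}X_{kj})_k$. The estimator of [8] is
$$\boldsymbol\Sigma_n=(\hat\mu_{ij}-\hat\mu_i\hat\mu_j)_{i,j\le p}.$$

Our parameter is the deterministic threshold $t=t_n\to\infty$ used for $\hat\mu_{ij}$ with $i\ne j$. The means use a threshold $t_m\asymp\sqrt{n/\log p}$. The diagonal uses any $t_d\to\infty$ with $t_d\log n=o(n)$. This covers both tunings analyzed in [8], namely $t\asymp t_d\asymp\sqrt{n/\log p}$ and $t\asymp t_d\asymp(n/\log p)^{2/(2+\delta)}$.

The data are
$$X_{ki}=Z_{ki}+\sqrt\theta\,\xi_kv_i. \tag{1}$$
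The $Z_{ki}$ are i.i.d. copies of a standardized variable $Z$ whose law does not depend on $n$. The $\xi_k$ are i.i.d. with a fixed bounded standardized law, independent of the $Z_{ki}$. The vector $\mathbf v$ is any deterministic unit vector, so the covariance matrix is $\boldsymbol\Sigma=\mathbf I+\theta\mathbf v\mathbf v^T$. **Except in Theorem 2 and Lemmas 1 and 3, we take $\theta=0$.** Constants may depend on these laws, on $\gamma$ and $\theta$, and on the constants in the assumptions on the thresholds.

## 3 Main results

We use two tail conditions.

**(A1)** (Finite variance) $\mathbb EZ=0$ and $\mathbb EZ^2=1$.

**(A2)** (Polynomial tail) (A1) holds, and $P(|Z|>x)\sim\kappa x^{-\alpha}$ for some $\kappa>0$ and $2<\alpha<4$.

We call $Z$ symmetric if $Z$ and $-Z$ have the same law.

### 3.1 Eigenvalue limits under finite variance

**Theorem 1.** *Let $t\ge n^{1/3}$.*

*(a) Assume (A1) and $t=O(\sqrt{n/\log p})$. Then $\lambda_2(\boldsymbol\Sigma_n)\to\lambda_+$ and $\lambda_{p-1}(\boldsymbol\Sigma_n)\to\lambda_-$. If $Z$ is symmetric, then also*
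$$\lambda_1(\boldsymbol\Sigma_n)\to\lambda_+,\qquad\lambda_p(\boldsymbol\Sigma_n)\to\lambda_- . \tag{2}$$

*(b) If $t/\sqrt{n/\log p}$ is unbounded, there is a symmetric $Z$ satisfying (A1) for which $\|\boldsymbol\Sigma_n\|\to\infty$ along a subsequence.*

The order $\sqrt{n/\log p}$ was designed for the maximum norm. By Theorem 1, it is also exactly the largest order that gives (2) for all symmetric laws of variance one.

With these thresholds, PCA has the same phase transition [18] as it has for Gaussian data.

**Theorem 2.** *In model (1), let $\theta\ge0$ be fixed, let $Z$ be symmetric and satisfy (A1), and let $n^{1/3}\le t=O(\sqrt{n/\log p})$. Then $\lambda_2(\boldsymbol\Sigma_n)\to\lambda_+$. If $\theta\le\sqrt\gamma$, then $\lambda_1(\boldsymbol\Sigma_n)\to\lambda_+$. If $\theta>\sqrt\gamma$, and $\hat{\mathbf v}$ is the leading unit eigenvector, then*
$$\lambda_1(\boldsymbol\Sigma_n)\to(1+\theta)\Big(1+\frac\gamma\theta\Big),\qquad\langle\hat{\mathbf v},\mathbf v\rangle^2\to\frac{1-\gamma/\theta^2}{1+\gamma/\theta}.$$

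### 3.2 Outlying eigenvalues under polynomial tails

For asymmetric laws, Theorem 1(a) allows one outlier at each end of the spectrum. Both occur. Under (A2), define $D\ge0$ by
$$D^2=\kappa\alpha\int_0^\infty\{\mathbb E\rho_1(aZ)\}^2a^{-\alpha-1}\,da.$$
The integral is finite because $|\mathbb E\rho_1(aZ)|\le\min(1,a^2)$. Since $\mathbb E\rho_s(Z)=\int_0^s\{P(Z>x)-P(Z<-x)\}\,dx$, we have $D=0$ if and only if $Z$ is symmetric.

**Theorem 3.** *Assume (A2).*

*(a) If $\sqrt n/\log n\le t\le n$, then*
$$\|\boldsymbol\Sigma_n\|\asymp_P1+\frac{\min(t,n^{2/\alpha})}{\sqrt n}+D\sqrt n\,t^{1-\alpha/2}.$$

*(b) If $Z$ is not symmetric, then $n^{2/\alpha-1/2}/\|\boldsymbol\Sigma_n\|=O_P(1)$ for every sequence $t\to\infty$.*

*(c) If $Z$ is not symmetric and $\sqrt n/\log n\le t=o(n^{2/\alpha})$, then*
$$\frac{\lambda_1(\boldsymbol\Sigma_n)}{\sqrt n\,t^{1-\alpha/2}}\to\gamma D,\qquad\frac{\lambda_p(\boldsymbol\Sigma_n)}{\sqrt n\,t^{1-\alpha/2}}\to-\gamma D.$$
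*The squared inner product of $\mathbf 1/\sqrt p$ with each of the two corresponding unit eigenvectors tends to $1/2$.*

In (c), independent variables appear to share a factor of diverging strength. This happens even when the two tails of $Z$ are identical and the asymmetry is confined to a bounded interval.

For symmetric laws, (a) places the transition at $t\asymp\sqrt n$. To describe it, define for real $\lambda\notin[\lambda_-,\lambda_+]$
$$m=\int\frac{dF_\gamma(x)}{x-\lambda},\qquad\tilde m=\int\frac{x\,dF_\gamma(x)}{x-\lambda}=1+\lambda m.$$
Put $q_1(a)=\{\mathbb EZ\rho_1(aZ)\}^2$ and $q_2(a)=\mathbb E\rho_1(aZ)^2-q_1(a)\ge0$, and let
$$q(\lambda)=\gamma\sup_{a>0}\{m\tilde m\,q_1(a)+m^2q_2(a)\}. \tag{3}$$
Both $m\tilde m$ and $m^2$ are positive and continuous, and they decrease strictly to zero as $\lambda$ moves away from $[\lambda_-,\lambda_+]$. The same is therefore true of $q$.

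**Theorem 4.** *Let $Z$ be symmetric and satisfy (A2), with $2/(\alpha-2)$ not an integer. Put $\ell=\lfloor2/(\alpha-2)\rfloor$. If $t/\sqrt n\to c\in(0,\infty)$, then*
$$\lambda_1(\boldsymbol\Sigma_n)\to\inf\{\lambda>\lambda_+:\ell c^2q(\lambda)<1\},$$
$$\lambda_p(\boldsymbol\Sigma_n)\to\sup\{\lambda<\lambda_-:\ell c^2q(\lambda)<1\}.$$

The integer $\ell$ is the largest number of entries of order $\sqrt n$ that occur in one column of the data matrix. It jumps at $\alpha=3,\ 8/3,\ 5/2,\dots$

## 4 Proofs of main results

We first state four lemmas. The first replaces Huber means by clipped averages. Let $\bar{\mathbf X}$ be the sample mean, and define $\mathbf H$ and $\boldsymbol\beta$ by
$$H_{ij}=\frac{1\{i\ne j\}}n\sum_k\rho_t(X_{ki}X_{kj}),\qquad\beta_i=\mathbb E\rho_{t_m}(X_{1i}).$$

**Lemma 1.** *Under (1) and (A1), $\|\hat{\boldsymbol\mu}-\bar{\mathbf X}-\boldsymbol\beta\|=o_P(1)$ and*
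$$\boldsymbol\Sigma_n=\operatorname{diag}(\boldsymbol\Sigma)+\mathbf H-\hat{\boldsymbol\mu}\hat{\boldsymbol\mu}^T+\mathbf E,\qquad\|\mathbf E\|=o_P\big(1+\|\mathbb E\mathbf H\|_F+\sqrt n\,t^{-2}\big).$$
*If $t\ge n^{1/3}$, then $\|\mathbf E\|=o_P(1)$.*

The second lemma is the comparison inequality. For deterministic kernels $h=(h_{kij})$, let $\mathbf M[h]$ have zero diagonal and off-diagonal entries $n^{-1}\sum_kh_{kij}(Z_{ki},Z_{kj})$. With $Z'$ an independent copy of $Z$, the degenerate part of a kernel in Hoeffding's decomposition is
$$h^\circ(x,x')=h(x,x')-\mathbb Eh(x,Z')-\mathbb Eh(Z,x')+\mathbb Eh(Z,Z').$$
For a bounded function $f\ge0$, put
$$N(f)^2=\inf_{s>0}s\Big\{\mathbb Ee^{f(Z)^2/s}-1+\frac{\log n}n\Big\}.$$

**Lemma 2.** *Suppose that for all $k,i,j$,*
$$|h_{kij}(x,x')|\le f(x)g(x')+g(x)f(x'). \tag{4}$$
*Then $\mathbb E\|\mathbf M[h^\circ]\|\le CN(f)N(g)$. Moreover:*

*(i) If $f\le C_0\sqrt{n/\log n}$, then $N(f)^2\le e^a\,\mathbb Ef(Z)^2+C_0^2/a$ for every $a>0$.*

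*(ii) Under (A2), if $f(x)\le1\vee(|x|\wedge\tau)$, then $N(f)\le C(1+\tau/\sqrt n)$.*

For an $n\times p$ matrix $\mathbf Y$, let $\mathbf S(\mathbf Y)=\mathbf Y^T\mathbf Y/n-\bar{\mathbf Y}\bar{\mathbf Y}^T$ be its sample covariance matrix. The next lemma is known. It combines the Marchenko–Pastur theorem with [19, Theorems 2.3, 2.11 and 2.23].

**Lemma 3.** *Let $\mathbf Y$ follow model (1) with $Z$ bounded. The spectral distribution of $\mathbf S(\mathbf Y)$ converges to $F_\gamma$, and the limits in Theorem 2 hold for $\mathbf S(\mathbf Y)$. If $\theta=0$, then $\lambda_j(\mathbf S(\mathbf Y))\to\lambda_+$ and $\lambda_{p+1-j}(\mathbf S(\mathbf Y))\to\lambda_-$ for each fixed $j$.*

**Lemma 4.** *Assume (A1), and let $T=\max_{i\le p/2}\sum_k(|Z_{ki}|\wedge t)^2$. There is $c_1>0$ such that $\|\mathbf H\|\ge c_1\sqrt{T/n}$ w.h.p.*

We will truncate at a large fixed level $K\ge1$. Put
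$$y(x)=x1\{|x|\le K\},\qquad\sigma_K^2=\operatorname{var}y(Z),\qquad\epsilon_K^2=\mathbb EZ^21\{|Z|>K\}.$$
For vectors or matrices, write $\mathbf A\approx\mathbf B$ if $\lim_{K\to\infty}\limsup_nP(\|\mathbf A-\mathbf B\|>\epsilon)=0$ for every $\epsilon>0$.

**Proof of Theorem 1.** (a) Let $\varphi(x,x')=\rho_t(xx')$ and $\varphi_1(x)=\mathbb E\varphi(x,Z)$. Let $b$ and $\nu$ be the mean and variance of $\varphi_1(Z)$. Define
$$u_i=\frac1n\sum_k\{\varphi_1(Z_{ki})-b\},\qquad\mathbf w=\mathbf u+\tfrac b2\mathbf 1.$$
Then
$$\mathbf H=\mathbf M[\varphi^\circ]+\mathbf w\mathbf 1^T+\mathbf 1\mathbf w^T-2\operatorname{diag}(\mathbf w). \tag{5}$$
Since $\rho_t(ZZ')\to ZZ'$ in $L^2$, both $b$ and $\nu$ tend to zero. As $\mathbb E\|\mathbf u\|^2=p\nu/n$, the last term in (5) is $o_P(1)$.

Let $h(x,x')=\rho_t(xx')-y(x)y(x')$, with $t\ge K^2$. This kernel vanishes when $|x|,|x'|\le K$ and equals $\rho_t(xx')$ otherwise. Hence (4) holds with
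$$f(x)=(|x|\wedge t)1\{|x|>K\},\qquad g(x)=1\vee(|x|\wedge t). \tag{6}$$
By Lemma 2(i), $N(g)\le C$ and $N(f)^2\le\inf_a(e^a\epsilon_K^2+C/a)$. The last bound tends to zero as $K\to\infty$, so $\mathbf M[h^\circ]\approx\mathbf 0$.

Put $Y_{ki}=y(Z_{ki})-\mathbb Ey(Z)$. The off-diagonal part of $\mathbf Y^T\mathbf Y/n$ equals $\mathbf M[\varphi^\circ]-\mathbf M[h^\circ]$. Its diagonal is $\sigma_K^2\mathbf I+o_P(1)$, by Hoeffding's inequality. Also $\hat{\boldsymbol\mu}-\boldsymbol\beta\approx\bar{\mathbf Y}$, because $\mathbb E\|\bar{\mathbf X}-\bar{\mathbf Y}\|^2\le p\epsilon_K^2/n$. Finally, $\|\bar{\mathbf X}\|=O_P(1)$ and $\boldsymbol\beta$ is a multiple of $\mathbf 1$. Lemma 1 and (5) now give
$$\boldsymbol\Sigma_n\approx\mathbf S(\mathbf Y)+\tilde{\mathbf w}\mathbf 1^T+\mathbf 1\tilde{\mathbf w}^T,\qquad\tilde{\mathbf w}=\mathbf w-\beta_1(\hat{\boldsymbol\mu}-\boldsymbol\beta/2). \tag{7}$$

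The added matrix has at most one positive and one negative eigenvalue. So the second eigenvalue of the right side lies between $\lambda_3(\mathbf S(\mathbf Y))$ and $\lambda_1(\mathbf S(\mathbf Y))$, and similarly at the lower end. If $Z$ is symmetric, then $\varphi_1=0$ and $\boldsymbol\beta=\mathbf 0$, so $\tilde{\mathbf w}=\mathbf 0$. Apply Lemma 3 to $\mathbf Y/\sigma_K$ and let $K\to\infty$.

(b) Choose $n_1<n_2<\cdots$ with $\log n_j\ge8j$ and $t_{n_j}\ge a_j:=j\sqrt{n_j/\log n_j}$. Let $Z$ be symmetric with
$$P(|Z|=a_j)=\pi_j:=2^{-j-1}a_j^{-2}.$$
These atoms contribute $1/2$ to the variance. Place the remaining mass at two points $\pm a_0$ so that the variance is one.

Let $n=n_j$ and $r=\lfloor\log n/(4j)\rfloor$. Then $n\pi_j/r\ge2^{1-j}/j\ge e^{-j}$ and $2n\pi_j\le\frac12\log n$. A given column has $r$ entries of modulus $a_j$ with probability at least
$$(n\pi_j/r)^re^{-2n\pi_j}\ge n^{-3/4}.$$
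So w.h.p. one of the first $p/2$ columns does, and $T\ge ra_j^2\ge jn/8$. Lemma 4 gives $\|\mathbf H\|\to\infty$, while $\|\boldsymbol\Sigma_n-\mathbf H\|=O_P(1)$ by Lemma 1. ∎

**Proof of Theorem 2.** Put $s_{ki}=\sqrt\theta\,\xi_kv_i$, so that $|s_{ki}|\le C_1|v_i|$, and let $Y_{ki}=y(Z_{ki})+s_{ki}$. Condition on the $\xi_k$. Writing $s=s_{ki}$ and $s'=s_{kj}$, define
$$h_{kij}(x,x')=\rho_t\{(x+s)(x'+s')\}-\{y(x)+s\}\{y(x')+s'\}.$$
For large $n$, (4) holds up to a factor independent of $K$, with the functions (6). Thus $\mathbf M[h^\circ]\approx\mathbf 0$.

Let $a_{kij}(x)=\mathbb Eh_{kij}(x,Z)$. Then $\mathbf M[h]-\mathbf M[h^\circ]=\mathbf A+\mathbf A^T+\mathbf B$, where the diagonals vanish and, for $i\neq j$,
$$A_{ij}=\frac1n\sum_k\{a_{kij}(Z_{ki})-\mathbb Ea_{kij}(Z)\},\qquad B_{ij}=\frac1n\sum_k\mathbb Ea_{kij}(Z).$$

*For $\mathbf A$:* By symmetry, $\mathbb E\rho_t\{z(Z+s')\}=z\int_0^{s'}P(|z(Z+r)|<t)\,dr$. Hence
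$$|a_{kij}(x)|\le|s'|\Big[|x|1\{|x|>K\}+(|x|+C_1)\,P\{(|x|+C_1)(|Z|+C_1)\ge t\}\Big].$$
Dominated convergence gives $\mathbb Ea_{kij}(Z)^2\le Cv_j^2(\epsilon_K^2+o(1))$, uniformly in the indices. So $\mathbb E\|\mathbf A\|_F^2\le C\epsilon_K^2+o(1)$, and $\mathbf A\approx\mathbf 0$.

*For $\mathbf B$:* By symmetry, $\mathbb Ea_{kij}(Z)=\mathbb E\Delta(Z,Z')-ss'$, where
$$\Delta(x,x')=\frac14\sum_{\varepsilon,\varepsilon'=\pm1}\varepsilon\varepsilon'\rho_t\{(x+\varepsilon s)(x'+\varepsilon's')\}.$$
We have $\Delta(Z,Z')=ss'$ unless $(|Z|+C_1)(|Z'|+C_1)>t$. This event has probability $o(t^{-2})$.

To bound $\Delta$ on that event, note that $4\Delta$ is, up to sign, the integral of the mixed derivative of $\rho_t(xx')$ over a rectangle with sides $2|s|$ and $2|s'|$. This derivative is Lebesgue measure on $\{|xx'|<t\}$, minus the measure $t\,|dx'/x'|$ on the four branches of $\{|xx'|=t\}$.

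Each branch meets the rectangle in at most one arc. If $|x'|$ changes by a factor $e^d$ along the arc, the product of its horizontal and vertical extents is $t(e^d-1)(1-e^{-d})\ge td^2$. Its mass $td$ is therefore at most $2\sqrt{t|ss'|}$. It follows that $|\Delta|\le|ss'|+2\sqrt{t|ss'|}$, and
$$|B_{ij}|\le o(t^{-3/2})\sqrt{|v_iv_j|},\qquad\|\mathbf B\|_F\le o(t^{-3/2})\sqrt p=o(1).$$

We have shown $\mathbf M[h]\approx\mathbf 0$. Symmetry and $\mathbb E\xi_1=0$ also give $|\beta_i|\le C_1|v_i|P(|Z|\ge t_m-C_1)$, so $\|\boldsymbol\beta\|\to0$. Treating the diagonal and the mean as in (7), we obtain $\boldsymbol\Sigma_n\approx\mathbf S(\mathbf Y)$.

Lemma 3 applies to $\mathbf Y/\sigma_K$, with spike $\theta/\sigma_K^2$, and its limits are continuous in the spike. Letting $K\to\infty$ gives the eigenvalue limits. For $\theta>\sqrt\gamma$ the limiting gap is positive, so the Davis–Kahan theorem gives the eigenvector limit. ∎

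**Proof of Theorem 3.** We keep the notation of (5) and put $\omega_n=\sqrt n\,t^{1-\alpha/2}$.

*Step 1: sizes of the terms.* Under (A2), $|\beta_1|=O(t_m^{1-\alpha})=o(n^{-1/2})$, so $\|\hat{\boldsymbol\mu}\|=O_P(1)$. Since $\|\mathbb E\mathbf H\|_F\le p|b|$, Lemma 1 gives
$$\boldsymbol\Sigma_n=\mathbf M[\varphi^\circ]+\mathbf w\mathbf 1^T+\mathbf 1\mathbf w^T+O_P(1)+o_P(n|b|+\sqrt n\,t^{-2}). \tag{8}$$

The kernel $\varphi$ satisfies (4) with $f=1\vee(|x|\wedge t)$ and $g=1\vee(|x|\wedge\sqrt t)$. Indeed, let $|x|\ge|x'|$. If $|x|\ge t$ or $|x'|\ge\sqrt t$, then $f(x)g(x')\ge t$. Otherwise $f(x)g(x')\ge|xx'|$. Lemma 2(ii) yields
$$\mathbb E\|\mathbf M[\varphi^\circ]\|\le C(1+t/\sqrt n)\qquad\text{for }t\le n. \tag{9}$$

For each $\alpha'\in[2,\alpha)$ we have $|b|\le\mathbb E|ZZ'|1\{|ZZ'|>t\}\le Ct^{1-\alpha'}$. Taking $\alpha'>1+\alpha/2$ shows that
$$n|b|=o(\omega_n)\qquad\text{for }t\ge\sqrt n/\log n. \tag{10}$$

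Next, $|\varphi_1(x)|=t|\chi(|x|/t)|$, where $\chi(a)=\mathbb E\rho_1(aZ)$ is continuous and $|\chi(a)|\le\min(1,a^2)$. On $[\epsilon,\infty)$, the measures $t^\alpha P(|Z|/t\in\cdot)$ converge weakly to $\kappa\alpha a^{-\alpha-1}da$. Their integral of $\chi^2$ over $[0,\epsilon]$ is at most $t^{\alpha-4}\mathbb EZ^41\{|Z|\le\epsilon t\}\le C\epsilon^{4-\alpha}$. Since $b^2=O(t^{-2})$, we conclude that
$$\nu=(D^2+o(1))\,t^{2-\alpha}. \tag{11}$$

*Step 2: the case $D>0$ and $t=o(n^{2/\alpha})$.* Here $\omega_n/n^{2/\alpha-1/2}\to\infty$. Hence $1$, $t/\sqrt n$ and $\sqrt n\,t^{-2}$ are all $o(\omega_n)$.

The $u_i$ are i.i.d. and centered, with $\mathbb Eu_i^2=\nu/n$ and $\mathbb Eu_i^4\le3\nu^2/n^2+4t^2\nu/n^3$. Therefore
$$\frac{\operatorname{var}\|\mathbf u\|^2}{(\mathbb E\|\mathbf u\|^2)^2}=O\Big(\frac1n+\frac{t^\alpha}{n^2}\Big)\to0,$$
and $\sqrt p\,\|\mathbf u\|/\omega_n\to\gamma D$. Also $\mathbf 1^T\mathbf u/\sqrt p=O_P(\sqrt{\nu/n})=o_P(\|\mathbf u\|)$, so $\mathbf u$ and $\mathbf 1$ are asymptotically orthogonal. Consequently, for some $c_2>0$, w.h.p.
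$$\|\mathbf w\mathbf 1^T+\mathbf 1\mathbf w^T\|\ge\sqrt p\,\|\mathbf w\|\ge c_2(\omega_n+n|b|).$$
By (8) and (9), $\|\boldsymbol\Sigma_n\|\ge c_2\omega_n/2$ w.h.p.

If also $t\ge\sqrt n/\log n$, then (10) gives $\boldsymbol\Sigma_n=\mathbf u\mathbf 1^T+\mathbf 1\mathbf u^T+o_P(\omega_n)$. The leading term has nonzero eigenvalues $\mathbf 1^T\mathbf u\pm\sqrt p\,\|\mathbf u\|$, with eigenvectors $\mathbf 1/\sqrt p\pm\mathbf u/\|\mathbf u\|$. This proves (c).

*Step 3: lower bounds.* Let $t\ge n^{1/3}$. Then $\|\boldsymbol\Sigma_n-\mathbf H\|=O_P(1)$, and $\|\boldsymbol\Sigma_n\|\ge(\boldsymbol\Sigma_n)_{11}\to1$. The largest $|Z_{ki}|$ with $i\le p/2$ is $\asymp_Pn^{2/\alpha}$. So Lemma 4 gives
$$1+\min(t,n^{2/\alpha})/\sqrt n=O_P(\|\boldsymbol\Sigma_n\|).$$
Every subsequence has a further subsequence on which $t/n^{2/\alpha}$ either tends to zero or stays away from zero. In the first case Step 2 applies when $D>0$. In the second case $\omega_n=O(n^{2/\alpha-1/2})$. This proves (b) and the lower bound in (a).

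*Step 4: the upper bound.* For $t\le n^{2/\alpha}$, use (8)–(11), recalling that $\mathbf w=\mathbf 0$ and $b=0$ when $D=0$.

For $n^{2/\alpha}<t\le n$, fix $A\ge1$, and put $\tau=An^{2/\alpha}$ and $h=\varphi\,1\{|x|,|x'|\le\tau\}$. Then $\mathbf H=\mathbf M[h]$ with probability $1-O(A^{-\alpha})$. Replacing $f$ by $f\wedge\tau$ in Step 1 gives $\mathbb E\|\mathbf M[h^\circ]\|\le C\tau/\sqrt n$. Also $\mathbb E(h-\varphi)^2\le C\tau^{2-\alpha}$ and $\mathbb E|h-\varphi|\le C\tau^{1-\alpha}$. The decomposition (5), applied to $h$, now gives
$$\|\mathbf M[h]-\mathbf M[h^\circ]\|=O_P(\omega_n+\sqrt n\,\tau^{1-\alpha/2}+n\tau^{1-\alpha})=O_P(n^{2/\alpha-1/2}).$$
Since $A$ is arbitrary, (a) follows. ∎

For Theorem 4 we need a standard concentration fact.

**Lemma 5.** *Let $\boldsymbol\Xi$ have $O(n)$ rows and $o(n)$ columns. Suppose its rows are i.i.d. and centered, with covariance $\boldsymbol\Gamma$, and uniformly sub-Gaussian in all unit directions. Let $\mathbf G$ be symmetric and let $\mathbf A$ have $o(n)$ rows. Suppose both are independent of $\boldsymbol\Xi$ and have norm $O_P(1)$. Then*
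$$\|\boldsymbol\Xi\|=O_P(\sqrt n),\qquad\|\mathbf A\boldsymbol\Xi\|=o_P(\sqrt n),\qquad\|\boldsymbol\Xi^T\mathbf G\boldsymbol\Xi-\operatorname{tr}(\mathbf G)\boldsymbol\Gamma\|=o_P(n).$$

**Proof of Theorem 4.** *Step 1: isolating the large entries.* Put $\tau=\sqrt{n/\log n}$ and $L=\{(k,i):|Z_{ki}|>\tau\}$. Regard $L$ as a bipartite graph on observations and variables. Its edges are independent, with probability $n^{-\alpha/2+o(1)}$. The expected number of connected subgraphs with $\ell+1$ edges is at most
$$n^{\ell+2-(\ell+1)\alpha/2+o(1)}\to0.$$
So w.h.p. every component has at most $\ell$ edges, and $|L|=o(n)$.

Let $Y_{ki}=y(Z_{ki})$ and $V_{ij}=n^{-1}\sum_{k:(k,i)\in L}\rho_t(Z_{ki}Y_{kj})$. Consider
$$h(x,x')=\rho_t(xx')-y(x)y(x')-1\{|x|>\tau\}\rho_t(xy(x'))-1\{|x'|>\tau\}\rho_t(y(x)x').$$
This kernel is odd in each variable, so $h=h^\circ$. For large $n$, it vanishes unless one argument has modulus in $(K,\tau]$ or both have modulus above $\tau$. In those cases it equals $\rho_t(xx')$.

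Since $\tau\le t\le\tau^2$, (4) holds with $f=(|x|\wedge\tau)1\{|x|>K\}$ and $g=1\vee(|x|\wedge t)$. Lemma 2, with (i) for $f$ and (ii) for $g$, gives $\mathbf M[h]\approx\mathbf 0$. As in (7),
$$\boldsymbol\Sigma_n\approx\mathbf S(\mathbf Y)+\mathbf V+\mathbf V^T.$$

*Step 2: making $\mathbf Y$ independent of the large entries.* Refill the positions in $L$ with independent draws from the law of $y(Z)$ given $|Z|\le\tau$. Then set to zero the positions in an independent copy of $L$. The resulting matrix $\mathbf Y'$ has i.i.d. entries distributed as $y(Z)$. It is independent of $L$ and $(Z_{ki})_{(k,i)\in L}$.

W.h.p. $\mathbf Y-\mathbf Y'$ has at most $2\ell$ nonzero entries in each row and column, so its norm is at most $2\ell K$. Replacing $\mathbf Y$ by $\mathbf Y'$ changes $\mathbf V$ by a matrix whose absolute row and column sums are at most $4\ell^2t/n$. With $\mathbf W=\mathbf Y'/\sigma_K$, we may therefore redefine $\mathbf V$ and write
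$$\boldsymbol\Sigma_n\approx\mathbf S(\mathbf W)+\mathbf V+\mathbf V^T,\qquad V_{ij}=\frac1{\sqrt n}\sum_k\phi_{ki}(W_{kj}). \tag{12}$$
Here $\phi_{ki}(z)=n^{-1/2}\rho_t(\sigma_KZ_{ki}z)1\{(k,i)\in L\}$. These functions are odd and uniformly bounded.

*Step 3: a block form.* Fix $K$ and condition on the large entries. Let $\mathcal I$ and $\mathcal J$ be the variables and observations that meet $L$. Both sets have size $o(n)$. Let $\boldsymbol\Pi$ be the centering projection on $\mathbb R^{\mathcal J^c}$, and put
$$\mathbf R=\frac{\boldsymbol\Pi\mathbf W_{\mathcal J^c\mathcal I^c}}{\sqrt n},\quad\mathbf B=\frac{\mathbf W_{\mathcal J^c\mathcal I}}{\sqrt n},\quad\mathbf C=\frac{(\mathbf W_{\mathcal J\mathcal I^c})^T}{\sqrt n},\quad\mathbf U=(\mathbf V_{\mathcal I\mathcal I^c})^T.$$
Then $\mathbf R$, $\mathbf B$ and $(\mathbf C,\mathbf U)$ are independent.

The rows of $\sqrt n(\mathbf C,\mathbf U)$ are i.i.d. Each splits, according to the components of $L$, into independent bounded centered blocks of size at most $\ell+1$. They are therefore uniformly sub-Gaussian. Writing $W$ for a generic entry of $\mathbf W$, their covariance is
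$$\begin{pmatrix}\mathbf I&\boldsymbol\Psi\\\boldsymbol\Psi^T&\boldsymbol\Phi\end{pmatrix},\qquad\Psi_{ki}=\mathbb EW\phi_{ki}(W),\qquad\Phi_{ii'}=\sum_k\mathbb E\phi_{ki}(W)\phi_{ki'}(W).$$

We have $\mathbf S(\mathbf W)=n^{-1}\mathbf W^T(\mathbf I-\mathbf e\mathbf e^T)\mathbf W$ with $\mathbf e=\mathbf 1/\sqrt n$. Replacing $\mathbf e$ by the normalized indicator of $\mathcal J^c$ costs $o_P(1)$. By Lemma 5, the matrices $\mathbf W_{\mathcal J\mathcal I}/\sqrt n$, $\mathbf V_{\mathcal I\mathcal I}$ and $\mathbf B^T\boldsymbol\Pi\mathbf B-\mathbf I$ are all $o_P(1)$. So the right side of (12) is within $o_P(1)$ of
$$\mathbf A=\begin{pmatrix}\mathbf I&\mathbf P^T\\\mathbf P&\mathbf S_1\end{pmatrix},\qquad\mathbf P=\mathbf R^T\mathbf B+\mathbf U,\qquad\mathbf S_1=\mathbf R^T\mathbf R+\mathbf C\mathbf C^T.$$

*Step 4: the Schur complement.* Fix $\lambda\notin[\lambda_-,\lambda_+]$. By Lemma 3, the spectrum of $\mathbf R^T\mathbf R$ lies within $o_P(1)$ of $[\lambda_-,\lambda_+]$. So does that of $\mathbf S_1$, which is within $o_P(1)$ of a principal submatrix of $\mathbf S(\mathbf W)$.

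Let $\mathbf G=(\mathbf R^T\mathbf R-\lambda\mathbf I)^{-1}$. Then $n^{-1}\operatorname{tr}\mathbf G\to\gamma m$ and $n^{-1}\operatorname{tr}(\mathbf R\mathbf G\mathbf R^T)\to\gamma\tilde m$. Lemma 5 gives $\mathbf B^T\mathbf R\mathbf G(\mathbf C,\mathbf U)=o_P(1)$ and, up to $o_P(1)$ in operator norm,
$$\mathbf P^T\mathbf G\mathbf P=\gamma\tilde m\mathbf I+\gamma m\boldsymbol\Phi,\qquad\mathbf C^T\mathbf G\mathbf P=\gamma m\boldsymbol\Psi,\qquad\mathbf C^T\mathbf G\mathbf C=\gamma m\mathbf I.$$

The Marchenko–Pastur equation reads $1-\lambda-\gamma\tilde m=1/m$, or equivalently $(1+\gamma m)\tilde m=m$. In particular $1+\gamma m\ne0$. Woodbury's identity gives
$$(\mathbf S_1-\lambda\mathbf I)^{-1}=\mathbf G-\mathbf G\mathbf C(\mathbf I+\mathbf C^T\mathbf G\mathbf C)^{-1}\mathbf C^T\mathbf G.$$
Hence the Schur complement of $\mathbf S_1-\lambda\mathbf I$ in $\mathbf A-\lambda\mathbf I$ is, up to $o_P(1)$,
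$$\frac1m\mathbf I-\gamma m\boldsymbol\Phi+\frac{\gamma^2m^2}{1+\gamma m}\boldsymbol\Psi^T\boldsymbol\Psi=\frac1m(\mathbf I-\mathbf Q), \tag{13}$$
where
$$\mathbf Q=\gamma m\tilde m\,\boldsymbol\Psi^T\boldsymbol\Psi+\gamma m^2(\boldsymbol\Phi-\boldsymbol\Psi^T\boldsymbol\Psi).$$

*Step 5: the norm of $\mathbf Q$.* Define $q_K$ by (3), with the pair $(Z,\rho_1(aZ))$ replaced by $(y(Z)/\sigma_K,\rho_1(ay(Z)))$. The second pair converges to the first in $L^2$, uniformly in $a$. So $q_K(\lambda)\to q(\lambda)$ as $K\to\infty$.

The matrix $\mathbf Q$ is positive semidefinite and block diagonal over the components of $L$. An edge $(k,i)$ contributes to $Q_{ii}$ exactly $\gamma t^2/n$ times the expression in braces in the definition of $q_K$, evaluated at $a=|Z_{ki}|/t$. Bounding each block by its trace gives $\|\mathbf Q\|\le\ell(t^2/n)q_K(\lambda)$.

Conversely, fix $a,\epsilon>0$. A given column has $\ell$ entries with $|Z_{ki}|/t\in(a,a+\epsilon]$ with probability of order $n^{-\ell(\alpha-2)/2}$. Since $\ell(\alpha-2)/2<1$, w.h.p. some column does. Its diagonal entry in $\mathbf Q$, together with continuity in $a$, gives the matching lower bound. Thus $\|\mathbf Q\|\to\ell c^2q_K(\lambda)$.

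W.h.p. $\mathbf S_1-\lambda\mathbf I$ is definite, with the sign of $m$. Take $K$ large. If $\ell c^2q(\lambda)<1$, then (13) shows that w.h.p. $\mathbf A-\lambda\mathbf I$ is definite with the same sign. If $\ell c^2q(\lambda)>1$, then w.h.p. it has an eigenvalue of the opposite sign. The theorem follows from $\boldsymbol\Sigma_n\approx\mathbf A$ and the strict monotonicity of $q$. ∎

## 5 Choice of $t$

For symmetric data, $t\asymp\sqrt{n/\log p}$ gives the Bai–Yin limits without knowledge of the tail. The larger threshold $(n/\log p)^{2/(2+\delta)}$, proposed in [8] for $2+\delta$ moments, does not. Under (A2) with $2+\delta<\alpha$, Theorem 3(a) shows that it gives $\|\boldsymbol\Sigma_n\|\asymp_Pn^{2/\alpha-1/2}$. For asymmetric data the ranking is reversed. The larger threshold then attains the best possible order, which is the square root of the order for the sample covariance matrix.

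Theorem 4 gives explicit rules for $t\sim c\sqrt n$. For $\gamma<1$, evaluating $m$ at the edges and at zero gives
$$q(\lambda_\pm)=\sup_a\Big\{\frac{q_1(a)}{1\pm\sqrt\gamma}+\frac{q_2(a)}{(1\pm\sqrt\gamma)^2}\Big\},\qquad q(0)=\gamma\sup_a\Big\{\frac{q_1(a)}{1-\gamma}+\frac{q_2(a)}{(1-\gamma)^2}\Big\}.$$
Since $q_1+q_2\le1$, there are no outliers if $\ell c^2\le(1-\sqrt\gamma)^2$. The limit of $\lambda_p(\boldsymbol\Sigma_n)$ is negative exactly when $\ell c^2q(0)>1$. If $P(Z=0)=0$, this holds whenever $\ell c^2>(1-\gamma)/\gamma$. For $\gamma\ge1$ the limit is negative for every $c>0$, because $q(\lambda)\to\infty$ as $\lambda\uparrow0$.

Table 1 lists the resulting growth rates. Its entries are calculated from Theorems 1 and 3 and from [3], not simulated.

*Table 1: Exponent of $n$ in the operator norm, ignoring logarithmic factors.*

| $\alpha$ | Sample covariance | Symmetric, $t\asymp\sqrt{n/\log p}$ | Asymmetric, $t\asymp\sqrt{n/\log p}$ | Asymmetric, best $t$ |
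|---|---|---|---|---|
| general | $4/\alpha-1$ | 0 | $1-\alpha/4$ | $2/\alpha-1/2$ |
| 2.5 | 0.600 | 0 | 0.375 | 0.300 |
| 3 | 0.333 | 0 | 0.250 | 0.167 |
| 3.5 | 0.143 | 0 | 0.125 | 0.071 |

## 6 Discussion

The failure under asymmetry has a simple cause. Clipping $Z_{ki}Z_{kj}$ at $t$ amounts to clipping $Z_{kj}$ at $t/|Z_{ki}|$. When $Z_{ki}$ is of order $t$, this level is of order one, and asymmetry shifts a whole row of the estimate in the same direction. These shifts are small in each entry, but together they form the rank-two term in (5).

There are two immediate remedies. By (7), with the thresholds of Theorem 1(a), restricting $\boldsymbol\Sigma_n$ to the orthogonal complement of $\mathbf 1$ removes both outliers. Alternatively, the differences $(\mathbf X_{2k}-\mathbf X_{2k-1})/\sqrt2$ are symmetric and have the same covariance. Theorems 1(a) and 2 apply to them for every $Z$ satisfying (A1), with $2\gamma$ in place of $\gamma$. Differences are used in [6] to remove the unknown mean, and our results give a second reason to use them.

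Our proofs require independent noise coordinates and deterministic diverging thresholds. They do not cover the multivariate $t$ distribution, whose coordinates share a random scale, or the fixed-level quantile rule used in the simulations of [8]. Theorem 4 also leaves open the boundary indices $\alpha=2+2/j$ and the fluctuations around the limits.

## A Appendix

**Proof of Lemma 1.** For a sample $y_1,\dots,y_n$ and a threshold $\tau$, put
$$\bar\rho=\frac1n\sum_k\rho_\tau(y_k),\qquad\hat\pi=\frac1n\#\{k:|y_k|>\tau/2\}.$$
On $[-\tau/2,\tau/2]$, the nonincreasing function $a\mapsto n^{-1}\sum_k\rho_\tau(y_k-a)$ has slope between $-1$ and $-(1-\hat\pi)$. If $\hat\pi\le1/2$ and $|\bar\rho|<\tau/4$, it therefore has a unique root $\hat a$, and
$$|\hat a-\bar\rho|\le2\hat\pi|\bar\rho|. \tag{14}$$
All our thresholds diverge and $\mathbb E|y_1|\le C$. So by the Hoeffding and Bernstein inequalities, w.h.p. these two conditions hold for all $O(p^2)$ samples in the definition of $\boldsymbol\Sigma_n$, together with
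$$\hat\pi\le2P(|y_1|>\tau/2)+C\log n/n.$$

For $i\ne j$, the product $|X_{1i}X_{1j}|$ is bounded by the square-integrable variable $(|Z_{1i}|+C)(|Z_{1j}|+C)$. Hence $P(|X_{1i}X_{1j}|>t/2)=o(t^{-2})$ uniformly, and $\mathbb E\|\mathbf H\|_F^2\le\|\mathbb E\mathbf H\|_F^2+Cn$. By (14), the off-diagonal part of $\mathbf E$ has Frobenius norm at most
$$\{o(t^{-2})+C\log n/n\}\cdot O_P(\|\mathbb E\mathbf H\|_F+\sqrt n).$$
This gives the first bound for that part. Moreover $|\mathbb EH_{ij}-\Sigma_{ij}|\le C/t$, so $\|\mathbb E\mathbf H\|_F\le C(1+n/t)$. The display is therefore $o_P(1)$ when $t\ge n^{1/3}$.

On the diagonal, $\rho_{t_d}(X_{1i}^2)$ lies in $[0,t_d]$ and has variance at most $Ct_d$. Its mean is $\Sigma_{ii}+o(1)$, uniformly in $i$. Bernstein's inequality, the condition $t_d\log n=o(n)$ and (14) give $\max_i|\hat\mu_{ii}-\Sigma_{ii}|\to0$.

For the means, let $\bar{\boldsymbol\rho}$ be the vector of clipped averages. Then $\mathbb E\|\bar{\boldsymbol\rho}\|^2\le Cp(t_m^{-2}+n^{-1})=O(\log n)$, and w.h.p. all the $\hat\pi$ are $O(\log n/n)$. Thus $\|\hat{\boldsymbol\mu}-\bar{\boldsymbol\rho}\|\to0$. Finally,
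$$\mathbb E\|\bar{\boldsymbol\rho}-\bar{\mathbf X}-\boldsymbol\beta\|^2\le\frac1n\sum_i\mathbb EX_{1i}^21\{|X_{1i}|>t_m\}\to0.\qquad∎$$

**Proof of Lemma 2.** We use Seginer's theorem [17, Corollary 2.2]. Let $\mathbf F$ be an $n\times p$ matrix with i.i.d. centered entries, and let $R$ be the largest squared Euclidean norm of its rows and columns. Then, for a universal constant $C$ and integers $1\le r\le\log\max(n,p)$,
$$\mathbb E\|\mathbf F\|^{2r}\le C^{2r}\,\mathbb ER^r. \tag{15}$$

Let $\mathcal I$ be a uniformly random subset of $\{1,\dots,p\}$. A matrix with zero diagonal is four times the average of its $\mathcal I\times\mathcal I^c$ blocks, padded with zeros. It therefore suffices to bound one such block of $\mathbf M[h^\circ]$.

Given the columns in $\mathcal I^c$, the block is a sum of independent centered matrices indexed by $(k,i)$ with $i\in\mathcal I$. Symmetrization removes the centering in the first argument and inserts independent signs $\varepsilon_{ki}$, at the cost of a factor two. Now condition on the columns in $\mathcal I$ and their signs, and do the same in the second argument. The expected norm of the block is then at most $4n^{-1}\mathbb E\|\mathbf T\|$, where
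$$T_{ij}=\sum_k\varepsilon_{ki}\varepsilon_{kj}h_{kij}(Z_{ki},Z_{kj}),\qquad i\in\mathcal I,\ j\notin\mathcal I.$$

A product of signs has expectation zero or one. Hence $\mathbb E_\varepsilon\operatorname{tr}(\mathbf T\mathbf T^T)^r$ is a polynomial with nonnegative coefficients in the values $h_{kij}(Z_{ki},Z_{kj})$. It can only increase when these values are replaced by their bounds (4).

This replacement turns $\mathbf T$ into $\mathbf F_{\mathcal I}^T\mathbf G_{\mathcal I^c}+\mathbf G_{\mathcal I}^T\mathbf F_{\mathcal I^c}$. Here $F_{ki}=\varepsilon_{ki}f(Z_{ki})$, $G_{ki}=\varepsilon_{ki}g(Z_{ki})$, and subscripts select columns. The two factors in each product are independent, so
$$\mathbb E\|\mathbf T\|\le2p^{1/(2r)}\big(\mathbb E\|\mathbf F\|^{2r}\big)^{1/(2r)}\big(\mathbb E\|\mathbf G\|^{2r}\big)^{1/(2r)}.$$

Take $r=\lfloor\frac12\log n\rfloor$, so that $p^{1/(2r)}\le C$. For $s>0$ put $\Lambda=\mathbb Ee^{f(Z)^2/s}-1$. Then $\mathbb Ee^{R/s}\le(n+p)e^{(n+p)\Lambda}$, and hence
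$$P\{R/s>(n+p)\Lambda+\log(n+p)+x\}\le e^{-x}.$$
Thus $(\mathbb ER^r)^{1/r}\le Cs(n\Lambda+\log n)$. By (15), $(\mathbb E\|\mathbf F\|^{2r})^{1/(2r)}\le C\sqrt n\,N(f)$. The same argument applies to $\mathbf G$, which proves the main inequality.

For (i) and (ii), use $s\Lambda\le\mathbb Ef^2e^{f^2/s}$. In (i), take $s=C_0^2n/(a\log n)$. In (ii) we may assume $\tau\ge\sqrt n$. Fix $0<\eta<\alpha/2-1$ and take $s=\tau^2/(\eta\log n)$. Then
$$s\Lambda\le e\,\mathbb Ef^2+n^\eta\,\mathbb Ef^21\{f^2>s\}\le C+Cn^\eta s^{1-\alpha/2}\le C,$$
while $s\log n/n=\tau^2/(\eta n)$. ∎

**Proof of Lemma 4.** Choose $c_0\in(0,1)$ such that $P(Z>c_0)\ge c_0$ and $P(Z<-c_0)\ge c_0$. Condition on the first $\lfloor p/2\rfloor$ columns, and let column $i$ attain $T$. The entries $H_{ij}$ with $j>p/2$ are then i.i.d.

For two such entries, $n(H_{ij}-H_{ij'})=\sum_kd_k$, where
$$d_k=\rho_t(Z_{ki}Z_{kj})-\rho_t(Z_{ki}Z_{kj'}).$$
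The $d_k$ are independent and symmetric. Each satisfies $|d_k|\ge c_0(|Z_{ki}|\wedge t)$ with probability at least $c_0^2$. Average the indicators of these events with weights $(|Z_{ki}|\wedge t)^2/T$. This average lies in $[0,1]$ and has mean at least $c_0^2$. So $\sum_kd_k^2\ge c_0^4T/2$ with probability at least $c_0^2/2$.

Given the $|d_k|$, the Paley–Zygmund inequality gives $(\sum_kd_k)^2\ge\frac12\sum_kd_k^2$ with probability at least $1/12$. It follows that $P(n|H_{ij}|\ge c'\sqrt T)\ge c'$ for some constant $c'>0$. By Hoeffding's inequality, w.h.p. this event occurs for at least $c'p/4$ indices $j$. Row $i$ of $\mathbf H$ then has norm at least $c_1\sqrt{T/n}$. ∎

**Proof of Lemma 5.** Condition on $\mathbf G$ and $\mathbf A$, whose norms we may assume bounded. For a unit vector $\mathbf x$, the coordinates of $\boldsymbol\Xi\mathbf x$ are i.i.d., centered and sub-Gaussian, with variance $\mathbf x^T\boldsymbol\Gamma\mathbf x$. Let $\mathbf z$ be another unit vector. By the Hanson–Wright and Hoeffding inequalities [16], each of the events
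$$|\mathbf x^T\{\boldsymbol\Xi^T\mathbf G\boldsymbol\Xi-\operatorname{tr}(\mathbf G)\boldsymbol\Gamma\}\mathbf x|>\epsilon n,\qquad|\mathbf z^T\mathbf A\boldsymbol\Xi\mathbf x|>\epsilon\sqrt n$$
has probability at most $2e^{-c_\epsilon n}$. The two unit spheres have $1/4$-nets of size $e^{o(n)}$, so a union bound proves the last two claims. The first follows by taking $\mathbf G=\mathbf I$. ∎
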